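\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Step-Size Thresholds for Line-Search Block Newton Methods\\
in $\ell_0$-Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton method NL0R of Zhou, Pan and Xiu and the modified block Newton method MBNL0R of Ye and Li are known to converge when the proximal step size $\tau$ is below a bound of order $\delta^2/(nL^3)$. Here $n$ is the dimension, $L$ bounds the Hessian and $\delta$ is the tolerance of the descent test. We determine how far this range can be enlarged. We consider runs started at the origin, with $L\ge1$, $\delta\le\min\{1,L/10\}$, regularization at most $L$ and fixed line search parameters. The known order is optimal for smooth functions, and the optimal order for convex functions is $\delta/(nL^2)$. For least squares with Hessian spectrum in $[\ell,L]$, where $\delta\le\ell<L$, the two methods separate. The threshold of NL0R has order $1/(L\sqrt n)$, and dropping the off-diagonal Jacobian block preserves this order. Any fixed positive cap on the regularization of MBNL0R lowers the threshold to $(4c_*+o(1))/n$, with an explicit constant $c_*$. Our counterexamples make the line search run forever. For NL0R, and for MBNL0R with regularization at most $1/n$, the same failure occurs with high probability on Gaussian compressed sensing problems with suitable sparsity, noise and penalty, whenever $n^{-1/2}\ll\tau\le1$ and $\delta\le1/2$.
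\end{abstract}

\noindent\textbf{Keywords:} sparse optimization, block Newton method, line search, step-size threshold

\section{Introduction}

A standard model for compressed sensing and variable selection is
\begin{equation}\label{P}
\min_{x\in\R^n}\ f(x)+\lambda\|x\|_0 ,
\end{equation}
in which a smooth loss $f$ is balanced against the number $\|x\|_0$ of nonzero entries by a weight $\lambda>0$.

The basic first-order method for \eqref{P} is iterative hard thresholding \cite{BD,Lu}. It decreases the objective of \eqref{P} for every step size $\tau<1/L$, where $L$ is the Lipschitz constant of $\nabla f$. Second-order methods for sparse problems select an index set by thresholding and take a Newton step on it. Examples are the primal dual active set method \cite{JJL}, Newton hard-thresholding pursuit \cite{ZXQ}, and hybrids of proximal gradient and subspace Newton steps \cite{WPY,XT}.

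Zhou, Pan and Xiu \cite{ZPX} proposed such a method for \eqref{P}, called NL0R, and globalized it by an Armijo search on $f$. Ye and Li \cite{YL} made two changes: they dropped the off-diagonal block of the Jacobian, and they regularized the remaining block by a parameter capped at $D>0$. The resulting method, MBNL0R, retains global and quadratic convergence. Both analyses require $\tau<\overline\tau$, where $\overline\tau$ has order $\delta^2/(nL^3)$ and $\delta$ is the tolerance used to accept a Newton direction.

This restriction affects the solution that is returned. For $f(x)=\frac12\|x-y\|^2$, a minimizer of \eqref{P} keeps all entries with $|y_i|>\sqrt{2\lambda}$. Started at the origin, both methods keep only those with $|y_i|\ge\sqrt{2\lambda/\tau}$. We therefore ask how large $\tau$ can be, and whether either change made in \cite{YL} reduces the admissible range.

Table~\ref{tab} gives the answer. The bound of \cite{YL} cannot be improved in its dependence on $n$, $\delta$ or $L$. Convexity gains a factor $L/\delta$. On strongly convex least squares, NL0R admits step sizes of order $n^{-1/2}$, and dropping the block costs at most a constant factor. The regularization costs a factor of order $\sqrt n$. This holds for every fixed $D>0$ and for condition numbers arbitrarily close to one. In this last case we find the exact asymptotic constant. We also show that NL0R fails on Gaussian instances as soon as $\tau\sqrt n\to\infty$ and $\tau\le1$, for suitable sparsity, noise and penalty.

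\begin{table}[ht]
\centering
\caption{Order of the step-size threshold for runs from $x^0=0$, under \eqref{standing}. Constants depend only on the line search parameters. The last entry is asymptotic in $n$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Loss $f$ & NL0R & MBNL0R, $D=0$ & MBNL0R, $D>0$\\
\midrule
smooth & $\delta^2/(nL^3)$ & $\delta^2/(nL^3)$ & $\delta^2/(nL^3)$\\
smooth and convex & $\delta/(nL^2)$ & $\delta/(nL^2)$ & $\delta/(nL^2)$\\
least squares, $\delta\le\ell<L$ & $1/(L\sqrt n)$ & $1/(L\sqrt n)$ & $1/(nL)$\\
\bottomrule
\end{tabular}
\end{table}

The sufficiency of the first row is due to \cite{ZPX,YL}, and our Lemma~\ref{del} refines their comparison of entering and leaving indices. We know of no earlier examples that match these ranges. Prescribing the iterates and then fitting a function to them is a familiar way to build worst cases; see \cite{CGT}. The random example uses the Gaussian conditioning technique of \cite{Bol,BM}. All failures below concern the line search as published. A version that caps the number of backtracking steps is a different algorithm.

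Section 2 recalls the two methods and defines the threshold. Section 3 proves convergence below the thresholds, and Section 4 constructs the matching examples. Section 5 treats random compressed sensing problems. Section 6 concludes.

\medskip
\noindent Notations. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\one$ for a vector of ones. For index sets $T$ and $J$, $\overline T$ is the complement of $T$, $x_T$ is a subvector and $H_{TJ}$ is a submatrix. For positive sequences, $a\ll b$ means $a/b\to0$.

\section{Preliminaries}

Fix $\sigma\in(0,1/2)$ and $\beta\in(0,1)$, and put
\[
\gamma:=\sqrt{2\lambda/\tau},\qquad \cA:=\{1,\beta,\beta^2,\dots\},\qquad
F_\tau(x;T):=(\nabla_Tf(x),\,x_{\overline T}).
\]
Thus $\sqrt{2\tau\lambda}=\tau\gamma$. We state both methods together. The index rule is that of \cite{ZPX}, which is also the one used in the proofs of \cite{YL}. We omit the stopping tolerance, since the convergence theorems concern the infinite sequence.

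\begin{algo}[NL0R \cite{ZPX} and MBNL0R \cite{YL}]
Let $x^0=0$ and $T_{-1}=\emptyset$. For $k=0,1,\dots$, put $g^k=\nabla f(x^k)$ and $H=\nabla^2f(x^k)$, and do the following.
\begin{description}
\item[S1.] Let $\widetilde T_k=\{i:|x^k_i-\tau g^k_i|\ge\tau\gamma\}$ and $S_k=\widetilde T_k\setminus T_{k-1}$. Set $T_k=\widetilde T_k$ if $S_k\ne\emptyset$, and $T_k=T_{k-1}$ otherwise. Write $T=T_k$ and $J=J_k=T_{k-1}\setminus T_k$.
\item[S2.] Set $d^k_{\overline T}=-x^k_{\overline T}$ and solve
\begin{align*}
\text{NL0R:}&\quad H_{TT}d^k_T=H_{TJ}x^k_J-g^k_T, &&\mu_k=0,\\
\text{MBNL0R:}&\quad (H_{TT}+\mu_kI)d^k_T=-g^k_T, &&\mu_k=\min\{\|F_\tau(x^k;T)\|^2,D\}.
\end{align*}
Accept this direction if the matrix is nonsingular and
\begin{equation}\label{test}
\ip{g^k_T}{d^k_T}\le-\delta\|d^k\|^2+\frac{\|x^k_{\overline T}\|^2}{4\tau}-\mu_k\|d^k_T\|^2 .
\end{equation}
Otherwise set $d^k_T=-g^k_T$.
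\item[S3.] Let $x^k(\alpha)$ equal $x^k_T+\alpha d^k_T$ on $T$ and zero elsewhere. Find the largest $\alpha\in\cA$ with
\[
\psi_k(\alpha):=f(x^k(\alpha))-f(x^k)-\sigma\alpha\ip{g^k}{d^k}\le0,
\]
and set $x^{k+1}=x^k(\alpha)$.
\end{description}
\end{algo}

We allow $D=0$ in order to isolate the effect of dropping the block. A run \emph{breaks down} at iteration $k$ if $\psi_k(\alpha)>0$ for all $\alpha\in\cA$, so that backtracking never ends. This is possible because $x^k_J$ is erased in full, however small $\alpha$ is.

Until the end of Section 4 we assume
\begin{equation}\label{standing}
n\ge16,\qquad L\ge1,\qquad 0<\delta\le\min\{1,L/10\},\qquad 0\le D\le L,\qquad 0<\tau\le\frac1{4L}.
\end{equation}
The last inequality is also part of the condition $\tau<\overline\tau$ in \cite{ZPX,YL}. We use three classes of functions on $\R^n$:
\begin{align*}
\cS&:=\{f\in C^2:\ \inf f>-\infty,\ \|\nabla^2f(x)\|\le L\text{ for all }x\},\\
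\cC&:=\{f\in\cS:\ f\text{ is convex}\},\\
\cQ&:=\{\tfrac12\|Ax-y\|^2:\ \ell I\preceq A^\top A\preceq LI\},\qquad\text{where }\delta\le\ell<L .
\end{align*}
Up to an irrelevant additive constant, $\cQ$ contains every quadratic whose Hessian has spectrum in $[\ell,L]$.

\begin{definition}
A run is \emph{successful} if it never breaks down, $T_k$ is eventually constant and $F_\tau(x^k;T_k)\to0$. A step size $\tau$ is \emph{safe} for a class if the run is successful for every $f$ in the class and every $\lambda>0$. The \emph{threshold} $\tau^*$ of the class is the supremum of all $t\le1/(4L)$ such that every $\tau\in(0,t)$ is safe.
\end{definition}

Success is what Lemmas 4.2 and 4.3 and Theorem 3(i) of \cite{YL} establish for $\tau<\overline\tau$. For strongly convex $f$, it implies that $x^k$ converges to the minimizer of $f$ on the final index set, which is a local minimizer of \eqref{P}.

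Both papers also ask that $\lambda<\underline\lambda$, which means that every nonzero entry of $\nabla f(0)$ exceeds $\gamma$ in modulus. All examples in Section 4 have this property. Our bounds on $\tau^*$ therefore hold with or without it.

When the iteration is clear we drop the index $k$ and write
\[
G:=\|g_T\|,\qquad p:=-\ip{g_T}{d_T},\qquad \tilde p:=p+\frac{\|x_J\|^2}{4\tau}.
\]
Since $x^k$ is supported on $T_{k-1}$, the vector $x_{\overline T}$ is supported on $J$. Hence \eqref{test} reads $\tilde p\ge\delta\|d\|^2+\mu\|d_T\|^2$. With $\Delta:=x(\alpha)-x$, we have
\begin{equation}\label{psi}
\begin{aligned}
\ip gd&=-p-\ip{g_J}{x_J},\qquad \|\Delta\|^2=\alpha^2\|d_T\|^2+\|x_J\|^2,\\
\psi(\alpha)&=-\alpha(1-\sigma)p-(1-\sigma\alpha)\ip{g_J}{x_J}
+\big[f(x+\Delta)-f(x)-\ip g\Delta\big].
\end{aligned}
\end{equation}

\begin{lemma}[Cost of deletion]\label{del}
At every iteration, $G^2\ge|S|\gamma^2$. Moreover, for $0\le C<1/\tau$,
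\[
C\|x_J\|^2-\ip{g_J}{x_J}\le\frac{n\tau}{4(1-C\tau)}\,G^2 .
\]
\end{lemma}
\begin{proof}
For $i\in S$ we have $x_i=0$, and hence $|g_i|\ge\gamma$. For $j\in J$ we have $|x_j-\tau g_j|<\tau\gamma$, so
\[
Cx_j^2-g_jx_j\le\gamma|x_j|-(1/\tau-C)x_j^2\le\frac{\tau\gamma^2}{4(1-C\tau)} .
\]
If $J\neq\emptyset$, then $S\ne\emptyset$ and $|J|\gamma^2\le(|J|/|S|)G^2\le nG^2$.
\end{proof}

\begin{lemma}[Criterion for success]\label{crit}
Let $f$ be bounded below and let $\alpha_0,\rho>0$. Suppose that at every iteration reached, $\ip gd\le-\rho G^2$ and $\psi(\alpha)\le0$ for some $\alpha\in\cA$ with $\alpha\ge\alpha_0$. Then the run is successful.
\end{lemma}
\begin{proof}
Every line search ends, and $f(x^{k+1})\le f(x^k)-\sigma\alpha_0\rho G_k^2$. Thus $G_k\to0$. By Lemma~\ref{del}, $S_k=\emptyset$ for all large $k$. For such $k$ we have $T_k=T_{k-1}$ and $\|F_\tau(x^k;T_k)\|=G_k$.
\end{proof}

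\begin{lemma}[Newton directions]\label{newt}
Let $d$ solve the linear system of either method, and let $0\preceq H\preceq LI$. Then $\tilde p\ge G^2/(2L)$. If $H\succeq\delta I$, then $d$ is accepted.
\end{lemma}
\begin{proof}
By \eqref{standing}, $\tilde p\ge p+L\|x_J\|^2$. For MBNL0R,
\[
p=d_T^\top H_{TT}d_T+\mu\|d_T\|^2\ge G^2/(L+\mu),
\]
and both claims follow. For NL0R we have $(Hd)_T=-g_T$, which gives
$2p=d^\top Hd+d_T^\top H_{TT}d_T-x_J^\top H_{JJ}x_J$. Therefore
\[
2\tilde p\ge d^\top Hd+d_T^\top H_{TT}d_T+L\|x_J\|^2 .
\]
The right side is at least $\|Hd\|^2/L\ge G^2/L$. It is at least $2\delta\|d\|^2$ if $H\succeq\delta I$.
\end{proof}

\section{Global convergence}

We begin with general losses. The bound for $\cS$ has the order obtained in \cite{ZPX,YL}. We include it because one argument covers both classes.

\begin{lemma}[Smooth and convex losses]\label{pos1}
For either method, $\tau$ is safe for $\cS$ if $n\tau\le\beta\delta^2/(16L^3)$, and safe for $\cC$ if $n\tau\le\beta\delta/(8L^2)$.
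\end{lemma}
\begin{proof}
Put $\rho=\delta/(4L^2)$ for $\cS$ and $\rho=1/(2L)$ for $\cC$. In both cases the hypothesis is $n\tau\le\beta\delta\rho/(4L)$. We claim that
\begin{equation}\label{ptilde}
\tilde p\ge\delta\|d_T\|^2,\qquad \tilde p\ge\rho G^2 .
\end{equation}
For the gradient direction this follows from $\tilde p\ge G^2=\|d_T\|^2$. An accepted Newton direction satisfies $\tilde p\ge\delta\|d\|^2$ and $G\le2L\|d\|$, which proves the claim for $\cS$. Lemma~\ref{newt} gives the second inequality for $\cC$.

For $\alpha\in(0,1]$ we have $\alpha(1-\sigma)\le1-\sigma\alpha$ and $L/2\le(1-\sigma\alpha)/(4\tau)$. The bracket in \eqref{psi} is at most $L\|\Delta\|^2/2$. Hence
\[
\psi(\alpha)\le-\frac\alpha2\tilde p+\frac L2\alpha^2\|d_T\|^2
+(1-\sigma\alpha)\Big(\frac{\|x_J\|^2}{2\tau}-\ip{g_J}{x_J}\Big).
\]
By Lemma~\ref{del}, the last term is at most $n\tau G^2/2$. Choose $\alpha\in\cA$ with $\beta\delta/(2L)<\alpha\le\delta/(2L)$. Then \eqref{ptilde} gives
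\[
\psi(\alpha)\le-\frac\alpha4\tilde p+\frac{n\tau}2G^2
\le\Big(\frac{n\tau}2-\frac{\beta\delta\rho}{8L}\Big)G^2\le0 .
\]
Likewise $\ip gd\le-\tilde p+n\tau G^2/2\le-\rho G^2/2$. Lemma~\ref{crit} completes the proof.
\end{proof}

The dimension enters this proof only as a bound on $|J|/|S|$. If S1 is changed to delete at most $|S_k|$ indices of $T_{k-1}\setminus\widetilde T_k$, then Lemmas~\ref{del} and~\ref{pos1} hold with $1$ in place of $n$. Such a balance is automatic in \cite{ZXQ}, where the index set has fixed size.

On least squares, an unregularized Newton step leaves little or no gradient on the current index set. The next deletion then costs $O(n\tau^2)$ instead of $O(n\tau)$.

\begin{lemma}[Least squares without regularization]\label{pos2}
The step size $\tau$ is safe for $\cQ$ in each of the following cases.
\begin{itemize}
\item[(i)] The method is NL0R and $\tau L\sqrt n\le(1-2\sigma)/(1-\sigma)$.
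\item[(ii)] The method is MBNL0R with $D=0$ and $\tau L\sqrt n\le(1-2\sigma)/4$.
\end{itemize}
In both cases every step is a unit Newton step.
\end{lemma}
\begin{proof}
The Newton direction is always accepted by Lemma~\ref{newt}. Assume that all steps before iteration $k$ were unit steps. We show that $\psi(1)\le0$ and $\ip gd\le-G^2/(2L)$. Induction and Lemma~\ref{crit} then give the result.

(i) We have $g_{T_{k-1}}=0$. If $S=\emptyset$, then $d=0$ and $G=0$. Otherwise $G\ge\gamma$ and $|x_j|<\tau\gamma$ on $J$, so $\|x_J\|\le tG/L$ with $t=\tau L\sqrt n$. Let $E=d^\top Hd$. Since $(Hd)_T=-g_T$,
\[
G^2+\|(Hd)_J\|^2\le\|Hd\|^2\le LE .
\]
It follows that
\[
E-p=-\ip{x_J}{(Hd)_J}\le\frac tL\,G\,\|(Hd)_J\|\le\frac t2E .
\]
The hypothesis is equivalent to $(1-\sigma)(1-t/2)\ge1/2$. Thus $\psi(1)=E/2-(1-\sigma)p\le0$, and $\ip gd=-p\le-E/2\le-G^2/(2L)$.

(ii) Let $X_k=\|x^k_{J_k}\|$, so that $X_0=0$. For $k\ge1$, the preceding unit step gives
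\[
g^k_{T_{k-1}}=-H_{T_{k-1}J_{k-1}}x^{k-1}_{J_{k-1}}.
\]
An off-diagonal block of $H$ has norm at most $\|H-\frac L2I\|\le L/2$. Hence $\|g^k_{J_k}\|\le LX_{k-1}/2$, and
\[
X_k\le\sqrt n\,\tau\gamma+\tau\|g^k_{J_k}\|\le\sqrt n\,\tau\gamma+X_{k-1}/8 .
\]
So $X_0,\dots,X_k$ are at most $X:=\frac87\sqrt n\,\tau\gamma$. Put $t=LX/\gamma\le\frac27(1-2\sigma)$.

We have $p=d_T^\top H_{TT}d_T\ge G^2/L$. If $J\neq\emptyset$, then $G\ge\gamma$ and $LX^2\le t^2p$. Consequently
\[
|\ip{g_J}{x_J}|\le t^2p/2,\qquad d^\top Hd\le(1+t)^2p,
\]
and both bounds are trivial if $J=\emptyset$. By \eqref{psi},
$\psi(1)\le(\sigma-\frac12+t+t^2)p\le0$ and $\ip gd\le-p/2$.
\end{proof}

To treat the regularized method, define
\[
\varphi(\alpha,\mu,h):=\frac{\alpha(1-\sigma)}{h+\mu}-\frac{\alpha^2h}{2(h+\mu)^2}
=\frac{\alpha(1-\sigma-\alpha/2)}{h+\mu}+\frac{\alpha^2\mu}{2(h+\mu)^2}.
\]
For $\alpha\in(0,1]$ and $\mu\ge0$, this is positive and decreasing in $h>0$. For the MBNL0R direction and a quadratic $f$ with $H_{TT}\succ0$, formula \eqref{psi} becomes
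\begin{equation}\label{psiq}
\psi(\alpha)=-g_T^\top\varphi(\alpha,\mu,H_{TT})g_T-\alpha d_T^\top H_{TJ}x_J
+\tfrac12x_J^\top H_{JJ}x_J-(1-\sigma\alpha)\ip{g_J}{x_J}.
\end{equation}
In particular, the unit step is accepted whenever $J=\emptyset$. Let
\begin{equation}\label{cstar}
c(\mu):=\max_{\alpha\in\cA}\frac{\varphi(\alpha,\mu,L)}{1-\sigma\alpha},
\qquad c_*:=\min_{0\le\mu\le D}c(\mu).
\end{equation}
The set $\cA\cup\{0\}$ is compact and the quotient vanishes at $\alpha=0$. So the maximum is attained, $c$ is continuous and $c_*>0$.

\begin{lemma}[Least squares with regularization]\label{pos3}
Let $\epsilon\in(0,1)$. For MBNL0R and all sufficiently large $n$, every $\tau\le4(1-\epsilon)^2c_*/n$ is safe for $\cQ$.
\end{lemma}
\begin{proof}
Put $C=L+L^2/(\ell^2\epsilon c_*)$, and take $n$ so large that $C\tau\le\epsilon$ for all these $\tau$. The Newton direction is accepted by Lemma~\ref{newt}. Let $\alpha$ attain $c(\mu)$ for the current value $\mu=\mu_k$. Then
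\begin{equation}\label{calpha}
c_*\le c(\mu)\le\frac{\alpha}{L+\mu},
\end{equation}
so $\alpha\ge Lc_*$.

The first term of \eqref{psiq} is at most $-(1-\sigma\alpha)c_*G^2$. Since $\|d_T\|\le G/\ell$, the next two terms sum to at most
\[
\frac L\ell G\|x_J\|+\frac L2\|x_J\|^2\le\frac12\big(\epsilon c_*G^2+C\|x_J\|^2\big).
\]
Using $1-\sigma\alpha\ge1/2$ and Lemma~\ref{del}, we obtain
\[
\frac{\psi(\alpha)}{1-\sigma\alpha}\le\Big(-(1-\epsilon)c_*+\frac{n\tau}{4(1-\epsilon)}\Big)G^2\le0 .
\]
Finally, Lemma~\ref{del} and \eqref{calpha} give
$\ip gd\le-G^2/(L+\mu)+n\tau G^2/4\le-\epsilon c_*G^2$.
Lemma~\ref{crit} applies.
\end{proof}

\section{Sharpness of the step-size bounds}

In each example, one index enters while almost all the others leave. One further coordinate, denoted by $u$, steers the run from the origin to this situation.

\subsection{Smooth and convex losses}

\begin{theorem}[General thresholds]\label{thm1}
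Assume \eqref{standing}. For NL0R and for MBNL0R,
\[
\frac{\beta\delta^2}{16nL^3}\le\tau^*(\cS)\le\frac{1536\,\delta^2}{(n-3)L^3},
\qquad
\frac{\beta\delta}{8nL^2}\le\tau^*(\cC)\le\frac{768\,\delta}{(n-3)L^2}.
\]
For every $\tau\le1/(4L)$ above the respective upper bound, there are a $C^\infty$ function in the class and a $\lambda<\underline\lambda$ for which the run breaks down at iteration $1$. The function has a Lipschitz Hessian, and in the convex case it is strongly convex with modulus greater than $\delta$.
\end{theorem}
\begin{proof}
The lower bounds are Lemma~\ref{pos1}. For the examples, first let $\gamma=1$ and $D=0$. Write $x=(u,w)$ with $w\in\R^{n-1}$, and put $N=n-3$, $b=L/2$ and $d_2=4/L$. Choose
\[
(b_1,d_1)=(4\delta-b,\ d_2)\ \text{ for }\cS,\qquad
(b_1,d_1)=\big(3\delta/2,\ d_2\sqrt{L/\delta-4}\big)\ \text{ for }\cC .
\]
In both cases $0<|b_1|<b$ and
\begin{equation}\label{angle}
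b_1d_1^2+bd_2^2=2\delta V,\qquad V:=d_1^2+d_2^2 .
\end{equation}
Also $V=32/L^2$ for $\cS$ and $V\le16/(L\delta)$ for $\cC$. By the assumption on $\tau$, we can fix $r>0$ with
\begin{equation}\label{margin}
N\tau/12>4\delta^2V/L+Lr^2 .
\end{equation}

\textbf{Step 1: the function.} Let
\[
\bar g=(-b_1d_1,\,-2,\,-\tfrac12\one),\qquad \bar w=(\bar w_1,\,0,\,\tfrac\tau3\one),
\]
where $\bar w_1\ge r$ is so large that $|\bar w_1-\tau\bar g_1|>\tau$. With $\Phi(t)=1-e^{-t^2/2}$, define
\[
h(w)=\ip{\bar g}{w-\bar w}+\frac b2\|w-\bar w\|^2-(b-b_1)r^2\,\Phi\Big(\frac{w_1-\bar w_1}r\Big).
\]
We have $-0.45\le\Phi''\le1$, and $\Phi''(t)\le0$ for $|t|\ge1$. So $\nabla^2h$ is diagonal with entries in $[b_1,0.95L]$, and
\[
\nabla h(\bar w)=\bar g,\qquad \nabla^2h(\bar w)=\operatorname{diag}(b_1,b,\dots,b),\qquad \nabla^2h(0)\succeq bI .
\]
Let $g^\circ=(2,0,2\one)$, $a=g^\circ-\nabla h(0)$ and $a'=-g^\circ-\nabla^2h(0)\bar w$. Let $\chi$ be a $C^\infty$ function that equals $1$ near the origin and vanishes for $\|x\|\ge1/2$. For large $R$, set
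\[
f(x)=\frac b2(u-R)^2+h(w)+\chi(x/R)\Big(\ip aw+\frac uR\ip{a'}{w-\bar w}\Big).
\]
The last term has compact support, and its Hessian is $O(1/R)$ uniformly in $x$. Hence $f$ belongs to the required class and has the stated properties once $R$ is large.

\textbf{Step 2: iteration 0.} Direct computation gives
\[
\nabla f(0)=\big(-bR-\ip{a'}{\bar w}/R,\ g^\circ\big)=-\nabla^2f(0)\,(R,\bar w).
\]
For large $R$ we have $\nabla^2f(0)\succ0$ and $\lambda<\underline\lambda$, and $T_0$ contains every coordinate except $w_2$. The vector $(R,\bar w)$ is supported on $T_0$, so it is the Newton direction $d^0$. Moreover,
\[
\ip{g^0}{d^0}=-bR^2+O(1),\quad \|d^0\|^2=R^2+O(1),\quad f(d^0)-f(0)=-\tfrac12bR^2+O(1).
\]
Since $\delta<b$ and $\sigma<1/2$, both \eqref{test} and $\psi_0(1)\le0$ hold strictly. Thus $x^1=(R,\bar w)$.

\textbf{Step 3: iteration 1.} The cutoff term vanishes for $u>R/2$, so $g^1=(0,\bar g)$ and the Hessian at $x^1$ is diagonal. The coordinate $w_2$ enters, while $u$ and $w_1$ stay. The remaining $N$ coordinates leave, because $\tau/3+\tau/2<\tau$. Both methods compute $d_T=(0,d_1,d_2)$. By \eqref{angle}, $p=2\delta V$, so \eqref{test} holds strictly. Since $-\ip{g_J}{x_J}=N\tau/6$, formulas \eqref{psi} and \eqref{margin} give
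\[
\psi_1(\alpha)\ge-2\delta V\alpha+\frac L4V\alpha^2-Lr^2+\frac{N\tau}{12}
\ge\frac{N\tau}{12}-\frac{4\delta^2V}L-Lr^2>0
\]
for all $\alpha\in[0,1]$. The run breaks down.

\textbf{Step 4: positive $D$.} Replace $f$ by $\epsilon^2f(x/\epsilon)$ and $\gamma$ by $\epsilon$. This preserves the class. The new iterates, divided by $\epsilon$, are those for $f$ with $\mu_k=\min\{\epsilon^2\|F_\tau\|^2,D\}$, and this value tends to zero with $\epsilon$. All comparisons in Steps 2 and 3 are strict, both Newton matrices are nonsingular, and the bound on $\psi_1$ is uniform in $\alpha$. By continuity, the run breaks down for small $\epsilon$.
\end{proof}

Under \eqref{standing}, the constant $\overline\tau$ in \cite[(4.1)]{YL}, with the largest $\nu$ allowed there, is at least $(1-2\sigma)\beta\delta^2/(nL^3)$. So it is optimal on $\cS$ up to a factor that depends only on $\sigma$ and $\beta$.

\subsection{Least squares without regularization}

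\begin{theorem}[The threshold $n^{-1/2}$]\label{thm2}
Assume \eqref{standing} and $\delta\le\ell<L$. For NL0R,
\[
\frac{1-2\sigma}{1-\sigma}\cdot\frac1{L\sqrt n}\le\tau^*(\cQ)\le\frac{1-\sigma}{L\sqrt{n-2}} .
\]
For MBNL0R with $D=0$, the same upper bound holds, and $\tau^*(\cQ)\ge(1-2\sigma)/(4L\sqrt n)$.
\end{theorem}
\begin{proof}
The lower bounds are Lemma~\ref{pos2}. Let $N=n-2$ and $\gamma=1$, and suppose $\tau L\sqrt N>1-\sigma$. Choose $h\in(\ell,L)$ and $\xi\in(0,\tau)$ with $h\xi\sqrt N>1-\sigma$.

Write $x=(u,v,z)$ with $v\in\R^N$. Let $H$ be the symmetric matrix with diagonal entries $h$, with $H_{uv_j}=2/R$ and $H_{uz}=1/R$, and with all other entries zero. Its eigenvalues tend to $h$ as $R\to\infty$. Put
\[
\bar x=(R,\xi\one,0),\qquad f(x)=\tfrac12(x-\bar x)^\top H(x-\bar x)+z .
\]
Then $\nabla f(0)=-(hR+2N\xi/R,\ (2+h\xi)\one,\ 0)$. For large $R$ we have $f\in\cQ$ and $\lambda<\underline\lambda$, and $T_0$ contains every coordinate except $z$. The first step is a unit Newton step, so $x^1=\bar x$ and $g^1=(0,0,1)$.

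At iteration $1$, $z$ enters and all of $v$ leaves. Let $h'$ be the least eigenvalue of $H$. For any $d_T$ and any $\alpha$, formula \eqref{psi} gives
\[
\psi_1(\alpha)\ge(1-\sigma)\alpha d_z+\frac{h'}2\big(\alpha^2d_z^2+N\xi^2\big)
\ge\frac{h'N\xi^2}2-\frac{(1-\sigma)^2}{2h'} .
\]
This is positive for large $R$.
\end{proof}

The two constants for NL0R have ratio $1-\sigma^2/(1-\sigma)^2$, which is very close to one for the usual small values of $\sigma$. The last estimate does not depend on $d_T$, so no other choice of direction at iteration $1$ avoids the breakdown.

\subsection{Least squares with regularization}

A regularized unit step with $J=\emptyset$ leaves the gradient $-\mu_kd_T$ on $T$. To attain the bound of Lemma~\ref{del}, we need this remainder to have size $\gamma/2$ on coordinates of size about $\tau\gamma/2$, and to be negligible on the coordinate that stays. We arrange this by running the iteration backwards for many steps.

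\begin{lemma}[A delayed breakdown]\label{delay}
Let $0<\mu\le D$. For all sufficiently large $n$ and every $\tau$ with $4c(\mu)/(n-2)<\tau\le1/(4L)$, there are $f\in\cQ$ and $\lambda<\underline\lambda$ for which MBNL0R breaks down.
\end{lemma}
\begin{proof}
Let $N=n-2$, and choose $\tau'$ with $4c(\mu)/N<\tau'<\min\{\tau,5c(\mu)/N\}$. Define $\gamma$, and hence $\lambda$, by
\begin{equation}\label{scale}
\gamma^2(1+N\tau'^2/4)=\mu,\qquad\text{and put}\quad\Gamma=\sqrt N\,\gamma/2 .
\end{equation}
Then $\Gamma^2=\mu/(4/N+\tau'^2)\ge D$ for large $n$, uniformly in $\tau$. Fix such an $n$.

Write $x=(u,v,z)$ with $v\in\R^N$. Let $[a,b]$ denote the vector $(a,\,b\one/\sqrt N)$ in the $(u,v)$ variables, and call $a$ and $b$ its first and second components. Fix $h_2\in(\ell,L)$. Let $\epsilon\in(0,L-h_2)$ and $h_1=L-\epsilon$. For each $\epsilon$ we choose a large integer $k$, and at the end we let $\epsilon\to0$.

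\textbf{Step 1: the backward orbit.} Let $\theta_0=\arctan(\epsilon/(2\Gamma))$. For $\theta\in[0,\theta_0]$, put
\[
e_1=[\cos\theta,-\sin\theta],\qquad e_2=[\sin\theta,\cos\theta],\qquad
H_0=h_2I+(h_1-h_2)e_1e_1^\top .
\]
Then $H_0e_i=h_ie_i$, and $[\epsilon,\Gamma]=a_1e_1+a_2e_2$ with
\[
a_1=\epsilon\cos\theta-\Gamma\sin\theta>0,\qquad a_2=\epsilon\sin\theta+\Gamma\cos\theta>0 .
\]
Let $r_i=1+h_i/D$. For $0\le t\le k$, define
\[
q^t=a_1r_1^{k-t}e_1+a_2r_2^{k-t}e_2,\qquad w^t=\frac1D\sum_{j=1}^tq^j .
\]
These vectors satisfy
\begin{equation}\label{orbit}
q^k=[\epsilon,\Gamma],\qquad (H_0+DI)(w^{t+1}-w^t)=q^t,\qquad H_0w^t-q^0=-q^t,\qquad \|q^t\|\ge\Gamma .
\end{equation}
The first component of $q^t$ is at least $r_2^{k-t}\epsilon$. So the first component $u^t$ of $w^t$ increases strictly from $u^0=0$, and $u^k\ge k\epsilon/D$.

\textbf{Step 2: the angle.} Let $\Sigma_i=\sum_{j=0}^{k-1}r_i^j$. The second component of $w^k$ is
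\[
Y(\theta)=\big(a_2\Sigma_2\cos\theta-a_1\Sigma_1\sin\theta\big)/D .
\]
As $k\to\infty$, we have $Y(0)\to+\infty$. Since $r_1>r_2$, we also have $Y(\theta_0)\to-\infty$. For large $k$ we can therefore choose $\theta\in(0,\theta_0)$ with $Y(\theta)=\tau'\Gamma$. By \eqref{orbit}, $q^0=q^k+H_0w^k$, so the second component of $q^0$ is
\[
\Gamma+h_1\tau'\Gamma-(h_1-h_2)a_2\Sigma_2\cos\theta/D .
\]
This tends to $-\infty$ with $k$, because $a_2\cos\theta\ge\Gamma\cos^2\theta_0$. Hence, for large $k$, every entry of $q^0$ exceeds $\gamma$ in modulus, and $u^k>\tau\gamma$.

\textbf{Step 3: the function.} Choose $\kappa>0$ with
\[
\kappa u^{k-1}<\gamma<\kappa u^k<\gamma+\epsilon ,
\]
and for $w=(u,v)$ let
\[
f(w,z)=\tfrac12w^\top H_0w-\ip{q^0}w+\tfrac12h_1z^2+\kappa uz .
\]
We take $k$ large enough that $\kappa\le\min\{\epsilon,h_2-\ell\}$. The Hessian $H$ of $f$ then has spectrum in $[h_2-\kappa,h_1+\kappa]\subseteq[\ell,L]$. Since $\nabla f(0)=(-q^0,0)$, we have $\lambda<\underline\lambda$, and $T_0$ contains every coordinate except $z$.

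We claim that $x^t=(w^t,0)$ for $0\le t\le k$. Suppose this holds for some $t<k$. Then $g^t=(-q^t,\kappa u^t)$ with $0\le\kappa u^t<\gamma$, so $z$ does not enter and $T_t=T_0$. As $\|q^t\|^2\ge\Gamma^2\ge D$, we have $\mu_t=D$. By \eqref{orbit}, the Newton direction is $(w^{t+1}-w^t,0)$. Lemma~\ref{newt} and \eqref{psiq} show that it is accepted with unit step. This proves the claim.

\textbf{Step 4: iteration $k$.} Now $\kappa u^k>\gamma$, so $z$ enters, and $u$ stays. Every coordinate $j$ of $v$ has
\[
x_j=\tau'\gamma/2,\qquad g_j=-\gamma/2,\qquad |x_j-\tau g_j|=(\tau'+\tau)\gamma/2<\tau\gamma .
\]
So all of $v$ leaves. The Newton direction is accepted by Lemma~\ref{newt}.

Let $\epsilon\to0$. The vectors $x_J$ and $g_J$ stay fixed, while
\[
H\to\operatorname{diag}(L,h_2I,L),\qquad g_T\to(0,\gamma),\qquad \mu_k\to\mu ,
\]
where the last limit follows from \eqref{scale}. By \eqref{psiq}, $\psi_k(\alpha)$ converges uniformly on $[0,1]$ to
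\[
-\varphi(\alpha,\mu,L)\gamma^2+(1-\sigma\alpha)\frac{N\tau'}4\gamma^2+\frac{h_2}2\|x_J\|^2 .
\]
For every $\alpha\in\cA$, this limit is at least $\frac12\big(N\tau'/4-c(\mu)\big)\gamma^2>0$. Thus the run breaks down when $\epsilon$ is small.
\end{proof}

\begin{theorem}[Exact threshold with regularization]\label{thm3}
Fix $L$, $\delta$ and $D>0$ as in \eqref{standing}, and fix $\ell$ with $\delta\le\ell<L$. For MBNL0R,
\[
\lim_{n\to\infty}n\,\tau^*(\cQ)=4c_*,
\]
where $c_*$ is given by \eqref{cstar}. In particular, the limit does not depend on $\ell$ or $\delta$.
\end{theorem}
\begin{proof}
Lemma~\ref{pos3} gives $\liminf n\tau^*\ge4c_*$. Lemma~\ref{delay} gives $\limsup n\tau^*\le4c(\mu)$ for every $\mu\in(0,D]$. By continuity, the infimum of these values is $4c_*$.
\end{proof}

Taking $\alpha=1$ in \eqref{cstar} and using \eqref{calpha}, we see that $(1-2\sigma)/L\le4c_*\le4/L$. As $\sigma\to0$, the constant $4c_*$ tends to $2(L+2D)/(L+D)^2$. By Theorems~\ref{thm2} and~\ref{thm3}, the threshold has order $n^{-1/2}$ at $D=0$ and order $n^{-1}$ at every fixed $D>0$, however close $L/\ell>1$ is to one.

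\section{Random examples in compressed sensing}

We now show that breakdown does not require a specially designed matrix. The model follows example E4 of \cite{YL}, although our asymptotic regime does not include the sparsity and regularization used there. Assumption \eqref{standing} is not imposed in this section.

Let $m=\lceil n/4\rceil$, and let $A\in\R^{m\times n}$ have independent $N(0,1/m)$ entries. Let $x^\natural$ have independent $N(0,1)$ entries on a fixed set $K$ of size $s$, and zeros elsewhere. Let $\xi\sim N(0,I_m)$, with $A$, $x^\natural$ and $\xi$ independent. For a noise level $\eta>0$, put
\[
y=Ax^\natural+\eta\xi,\qquad f(x)=\tfrac12\|Ax-y\|^2 .
\]
We say that an event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

We use two known facts about an $m\times(n+1)$ matrix $\bar A$ with independent $N(0,1/m)$ entries. First, $\|\bar A\|\le4$ w.h.p.\ \cite[Theorem II.13]{DS}. Second, for each $\theta\in(0,1)$ there is $\epsilon(\theta)>0$ such that w.h.p.\ \cite[Theorem 5.2]{BDDW}
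\begin{equation}\label{rip}
\|\bar Av\|^2\ge(1-\theta)\|v\|^2\qquad\text{whenever }\|v\|_0\le\epsilon(\theta)n .
\end{equation}

\begin{theorem}[Breakdown on Gaussian data]\label{thm4}
There is an absolute constant $t_0>0$ with the following property. Fix $t\ge t_0$, and let $\gamma=t\sqrt{s/m}$ and $\lambda=\tau\gamma^2/2$. Suppose that $\delta\le1/2$ and
\begin{equation}\label{regime}
n^{1/3}\ll s,\qquad (s/n)^{3/4}\ll\eta/\gamma\ll\tau\le1 .
\end{equation}
Then w.h.p.\ NL0R breaks down at iteration $1$. So does MBNL0R if $D\le1/n$.
\end{theorem}

Whenever $n^{-1/2}\ll\tau\le1$, there are $s$ and $\eta$ that satisfy \eqref{regime}: let $s/n^{1/3}$ grow slowly enough. The condition $\lambda<\underline\lambda$ is not assumed here. For Gaussian data it would force $T_0=\{1,\dots,n\}$ almost surely, after which no index could ever leave.

\begin{proof}
All estimates below hold w.h.p., and constants may depend on $t$. From \eqref{regime} we obtain
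\begin{equation}\label{orders}
\gamma\to0,\qquad \gamma^2\ll s\gamma^3\ll n\eta^2\ll s\ll n .
\end{equation}
Let $\pi_t$ be the probability that a standard normal variable has modulus at least $t$. Choose $t_0$ with $\pi_{t_0}<\epsilon(1/2)$.

We treat the noise as a column with index $0$. Thus $\bar A=[\xi/\sqrt m,\ A]$ has columns $a_0,\dots,a_n$, and $y=\bar A\bar x$ with $\bar x=(\eta\sqrt m,\ x^\natural)$. Both $\|\bar x\|^2$ and $\|y\|^2$ equal $(1+o(1))s$. We write $P^\perp_v$ for the projection onto the orthogonal complement of a vector $v$.

\textbf{Step 1: the first index set.} Given $(\bar x,y)$, we may write
\[
\bar A=y\bar x^\top/\|\bar x\|^2+\tilde AP^\perp_{\bar x},
\]
where $\tilde A$ has independent $N(0,1/m)$ entries and is independent of $(\bar x,y)$. It follows that
\[
w:=\bar A^\top y=(1+o(1))\,\bar x+(1+o(1))\,(\gamma/t)\,z ,
\]
where both factors $1+o(1)$ are scalars and $z\sim N(0,I)$ is independent of $(\bar x,y)$. We have $T_0=\{j\ge1:|w_j|\ge\gamma\}$, so $|T_0|$ and $|T_0\cup K|$ both equal $(\pi_t+o(1))n$.

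Every $j\in K\setminus T_0$ satisfies $|x^\natural_j|\le2\gamma(1+|z_j|/t)$. The sum of $(x^\natural_j)^2$ over all $j\in K$ that satisfy this inequality has expectation $O(s\gamma^3)$. By Markov's inequality and \eqref{orders},
\begin{equation}\label{missed}
\|x^\natural_{K\setminus T_0}\|^2=o(n\eta^2).
\end{equation}
For $j\in K$, the events
\[
3\gamma\le x^\natural_j\le4\gamma,\qquad |x^\natural_j+\gamma z_j/t|\le\gamma/2
\]
are independent, and each has probability at least a constant times $\gamma$. Since $s\gamma\to\infty$, one of them occurs. So some $i\in K\setminus T_0$ has $x^\natural_i\ge3\gamma$. We take the least such $i$, which is a function of $(\bar x,w)$.

\textbf{Step 2: the first step fits part of the noise.} Let $\hat x$ minimize $f$ among vectors supported on $T_0$, and let $r=y-A\hat x$. Let $\Pi$ project onto the span of the columns in $T_0$. Put $U=\{0,\dots,n\}\setminus T_0$ and $v=\sum_{j\in U}\bar x_ja_j$. Then $r=(I-\Pi)y=(I-\Pi)v$. By \eqref{rip} with $\theta=1/2$ and by \eqref{missed},
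\begin{equation}\label{rsize}
\tfrac12\|\bar x_U\|^2\le\tfrac12\|\bar x-(0,\hat x)\|^2\le\|r\|^2\le\|v\|^2=O(n\eta^2).
\end{equation}

Given $\xi$, the numbers $a_j^\top\xi$ with $j\ge1$ are independent centered normal variables of variance $1+o(1)$. At most $\pi_tn/2$ of them have modulus at most $\pi_t/2$. Hence
\[
16\|\Pi\xi\|^2\ge\sum_{j\in T_0}(a_j^\top\xi)^2\ge\pi_t^3n/12 .
\]
Also $\|r\|\le\eta\|(I-\Pi)\xi\|+4\|x^\natural_{K\setminus T_0}\|$. By \eqref{missed}, there is a constant $\theta_1>0$ such that
\begin{equation}\label{overfit}
\|r\|^2\le(1-3\theta_1)m\eta^2 .
\end{equation}

\textbf{Step 3: the index $i$ has a large gradient.} Let $B=P_y^\perp\bar A$, so that $\bar A=yw^\top/\|y\|^2+B$. Condition on $(\bar x,y,w)$, which fixes $T_0$ and $i$. In an orthonormal basis of the complement of $y$, the rows of $B$ are then independent $N(0,I/m)$ vectors conditioned to be orthogonal to $\bar x$.

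Condition further on the columns of $B$ in $T_0$, which fixes $v$ and $r$. The remaining columns $B_U$ are Gaussian, subject to $B_U\bar x_U=P_y^\perp v$. Thus $B_U^\top r$ has mean $\bar x_U\ip{P_y^\perp v}r/\|\bar x_U\|^2$ and covariance at most $\|r\|^2I/m$. Since $\ip yr=\ip vr=\|r\|^2$, we get
\[
a_i^\top r=w_i\frac{\|r\|^2}{\|y\|^2}
+x^\natural_i\,\frac{\|r\|^2}{\|\bar x_U\|^2}\Big(1-\frac{\ip vy}{\|y\|^2}\Big)+\zeta ,
\]
where $\zeta$ is conditionally centered normal with variance $O(\eta^2)=o(\gamma^2)$. We have $|w_i|<\gamma$ and $\|v\|=o(\|y\|)$. So \eqref{rsize} gives $a_i^\top r\ge(3/2-o(1))\gamma$.

\textbf{Step 4: breakdown.} By \eqref{rip}, $H_{T_0T_0}\succeq I/2$. So the first Newton direction passes \eqref{test}, and the unit step is accepted by \eqref{psiq}. For both methods,
\[
g^1_{T_0}=-\mu_0x^1_{T_0},\qquad \|x^1-\hat x\|\le2\mu_0\|\hat x\|=O(\sqrt s/n)=o(\gamma).
\]
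By Step 3, $i\in S_1$, and therefore $T_1=\widetilde T_1$. By \eqref{rsize} and \eqref{orders}, $\|x^1-x^\natural\|$ and $\|g^1\|$ are $O(\eta\sqrt n)$. Consequently
\[
|T_1\setminus K|\le\frac{\|x^1-x^\natural-\tau g^1\|^2}{\tau^2\gamma^2}=o(n).
\]
For any $x$ supported on $T_1$, the vector $\bar x-(0,x)$ has $o(n)$ nonzero entries, and its entry with index $0$ is $\eta\sqrt m$. By \eqref{rip}, $2f(x)\ge(1-\theta_1)m\eta^2$. On the other hand, \eqref{overfit} gives $2f(x^1)\le(1-2\theta_1)m\eta^2$. Thus
\begin{equation}\label{gap}
f(x^1(\alpha))-f(x^1)\ge\theta_1m\eta^2/2\qquad\text{for all }\alpha .
\end{equation}

For MBNL0R, $p\ge0$ for either choice of direction. Hence $\ip{g^1}{d^1}\le\mu_0\|x^1\|^2=O(\gamma^2)=o(n\eta^2)$, and \eqref{gap} gives $\psi_1>0$ on $\cA$. For NL0R, \eqref{gap} gives the same conclusion if $\ip{g^1}{d^1}\le0$. If $\ip{g^1}{d^1}>0$, then $g^1_J=0$, convexity and \eqref{psi} give $\psi_1(\alpha)\ge\alpha(1-\sigma)\ip{g^1}{d^1}>0$.
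\end{proof}

\section{Conclusion}

We determined the order of the step-size threshold of NL0R and MBNL0R on three classes of losses, for runs from the origin under \eqref{standing}. On smooth functions the range of Ye and Li is optimal up to a constant factor, and on convex functions it can be enlarged by a factor of order $L/\delta$. On the least squares class $\cQ$, dropping the off-diagonal block preserves the threshold order $n^{-1/2}$, while regularization lowers the threshold to $(4c_*+o(1))/n$. Every breakdown above comes from deleting many indices at once under a line search on $f$ alone. Limiting the number of deletions to the number of entering indices removes the dependence on the dimension.

\end{document}
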